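# Sensitivity Analysis for Quasi-Variational Inclusions by a Single Contraction Estimate

Claude

*Autonomous unpublished manuscript*

We give a short proof of the sensitivity theorem of Noor and Noor for quasi-variational inclusions. The hypotheses are those used in their proof: a locally strongly monotone and Lipschitz continuous operator, a resolvent with a sufficiently small Lipschitz constant in the state, and data continuous in the parameter. When both unknowns of the resolvent equations are retained, local solvability, uniqueness, and (Lipschitz) continuity all follow from one contraction estimate.

*Key Words:* quasi-variational inclusions; implicit resolvent equations; parameter dependence; contraction principle.

## 1. INTRODUCTION

Quasi-variational inclusions describe equilibria whose constraints depend on the unknown state, and it is natural to ask how such an equilibrium moves when the data are perturbed. Dafermos [2] treated this question for variational inequalities by a fixed point method, and Moudafi and Noor [3] did so for variational inclusions. Noor and Noor [5, Theorem 3.1] reached the quasi-variational case through the implicit resolvent equations, which involve the state $u$ and an auxiliary unknown $z$. For later work, see Verma [8] and Wachsmuth [9, 10].

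The earlier arguments known to us eliminate one of the two unknowns. Noor and Noor eliminate $u$. Their map therefore contains an inner fixed point problem, whose solution has to be estimated. They then use three lemmas, on contraction, continuity, and localization, and refer to [2] for the technique behind the last one. The usual alternative is to eliminate $z$ and iterate $u\mapsto J_{A(u)}(u-\rho Tu)$. The shortest local argument of this kind that we know is that of Wachsmuth [10, Theorem 4], written for a resolvent independent of the state. After the contraction estimate, it needs a second chain of inequalities to carry the perturbation through the composition and obtain an invariant ball. Adapting it to the theorem of [5] takes a third estimate, to return from $u$ to $z$.

In this paper we eliminate neither unknown. The two equations linking $z$ and $u$ already define a contraction of the pair $(z,u)$ in a weighted norm. The resolvent is never composed with $T$, so continuity of this map in the parameter is exactly the hypothesis of the theorem. There is no inner problem, no invariant ball, and no passage from one unknown to the other.

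The simplification lies in this arrangement, and the separate devices are known. The estimate for $I-\rho T$ is classical and appears in [5, 10]. Contractions on product spaces are a standard tool for systems; see Perov [7]. Localization by a metric projection is taken from Wachsmuth [9, Theorem 4.2]. We keep the smallness condition of [5], which is of the type used by Noor and Oettli [6]. For weaker conditions in the cases of projections and moving sets, see Nesterov and Scrimali [4] and Wachsmuth [9, 10].

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $M\subset H$ is an open set of parameters, and $\rho>0$ is fixed. For $\lambda\in M$, let $T_\lambda\colon H\to H$, and let $A_\lambda(\cdot,u)\colon H\to 2^H$ be maximal monotone for every $u\in H$. The parametric quasi-variational inclusion asks for $u\in H$ with

$$0\in T_\lambda u+A_\lambda(u,u). \tag{2.1}$$

When $A_\lambda(\cdot,u)$ is the subdifferential of a convex function, (2.1) is a mixed quasi-variational inequality. When it is the normal cone to a closed convex set independent of $u$, (2.1) is a classical variational inequality.

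We use only three outside facts, all of which can be found in [1]:

- If $B$ is maximal monotone, then $(I+\rho B)^{-1}$ is a nonexpansive map defined on all of $H$.
- The metric projection onto a nonempty closed convex subset of $H$ is nonexpansive.
- A contraction of a Banach space into itself has exactly one fixed point.

Put $J_{A_\lambda(u)}=(I+\rho A_\lambda(\cdot,u))^{-1}$ and $R_{A_\lambda(u)}=I-J_{A_\lambda(u)}$. The parametric implicit resolvent equations [5, (2.11), (2.12)] ask for $z,u\in H$ with

$$T_\lambda J_{A_\lambda(u)}z+\rho^{-1}R_{A_\lambda(u)}z=0,\qquad u=J_{A_\lambda(u)}z. \tag{2.2}$$

Substituting the second equation into the first shows that (2.2) is the same as

$$z=u-\rho T_\lambda u,\qquad u=J_{A_\lambda(u)}z. \tag{2.3}$$

The last equation means $z-u\in\rho A_\lambda(u,u)$. Hence, as observed in [5], the solutions of (2.2) are precisely the pairs $(u-\rho T_\lambda u,\,u)$ in which $u$ solves (2.1).

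Fix a solution $(\bar z,\bar u)$ of (2.2) for $\lambda=\bar\lambda\in M$, and a closed ball $X$ of positive radius centered at $\bar z$. The conditions on $T_\lambda$ are imposed on a closed convex set $U\subset H$. In [5], $U=X$.

*Assumption* 2.1. There are constants $0<\alpha\le\beta$ such that, for $\lambda\in M$ and $u,v\in U$,

$$\langle T_\lambda u-T_\lambda v,u-v\rangle\ge\alpha\|u-v\|^2,\qquad \|T_\lambda u-T_\lambda v\|\le\beta\|u-v\|.$$

*Assumption* 2.2. There is a constant $\gamma>0$ such that, for $\lambda\in M$ and $u,v,z\in H$,

$$\|J_{A_\lambda(u)}z-J_{A_\lambda(v)}z\|\le\gamma\|u-v\|,$$

and

$$k+\gamma<1,\qquad\text{where } k=\sqrt{1-2\rho\alpha+\rho^2\beta^2}. \tag{2.4}$$

*Assumption* 2.3. At least one of the following holds:

(a) if $\lambda\in M$, $z\in X$, and $u=J_{A_\lambda(u)}z$, then $u\in U$;

(b) $\bar u$ is an interior point of $U$.

In either case $\bar u\in U$. Case (a) is the setting of [5]; see Remark 3.1. We call a map $f$ on $M$ *Lipschitz continuous at* $\bar\lambda$ if $\|f(\lambda)-f(\bar\lambda)\|\le L\|\lambda-\bar\lambda\|$ for some $L$ and all $\lambda$ near $\bar\lambda$.

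## 3. MAIN RESULTS

Let $P$ be the metric projection onto $U$, and set $S_\lambda=(I-\rho T_\lambda)P$. The right-hand sides of (2.3) suggest the map

$$\Phi_\lambda(z,u)=\bigl(S_\lambda u,\ J_{A_\lambda(u)}z\bigr).$$

We consider it on the Banach space $H\times H$ with the norm

$$\|(z,u)\|_*=\|z\|+\theta\|u\|,\qquad \theta=\sqrt{k+\gamma}\in(0,1).$$

LEMMA 3.1. *Under Assumptions* 2.1 *and* 2.2, *each* $\Phi_\lambda$, $\lambda\in M$, *is a contraction with constant* $\theta$.

*Proof.* Write $d=Pu-Pv$ and $t=T_\lambda Pu-T_\lambda Pv$. Then

$$\|S_\lambda u-S_\lambda v\|^2=\|d\|^2-2\rho\langle t,d\rangle+\rho^2\|t\|^2\le k^2\|d\|^2\le k^2\|u-v\|^2 .$$

By Assumption 2.2, the nonexpansiveness of the resolvent, and the inequality $k+\theta\gamma\le\theta^2$, it follows that

$$\begin{aligned}
\|\Phi_\lambda(z,u)-\Phi_\lambda(y,v)\|_*
&\le k\|u-v\|+\theta\bigl(\gamma\|u-v\|+\|z-y\|\bigr)\\
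&\le\theta\bigl(\|z-y\|+\theta\|u-v\|\bigr). \qquad ∎
\end{aligned}$$

THEOREM 3.1. *Let Assumptions* 2.1–2.3 *hold, and let the maps* $\lambda\mapsto T_\lambda\bar u$ *and* $\lambda\mapsto J_{A_\lambda(\bar u)}\bar z$ *be continuous* (*respectively, Lipschitz continuous*) *at* $\bar\lambda$. *Then, for every* $\lambda$ *in some neighborhood* $N\subset M$ *of* $\bar\lambda$, *the equations* (2.2) *have exactly one solution* $(z(\lambda),u(\lambda))$ *with* $u(\lambda)\in U$. *The point* $z(\lambda)$ *is interior to* $X$, *and in case* (a) *no other solution has* $z\in X$. *Moreover,*

$$\|z(\lambda)-\bar z\|+\theta\|u(\lambda)-\bar u\|
\le\frac{\rho\|T_\lambda\bar u-T_{\bar\lambda}\bar u\|+\theta\|J_{A_\lambda(\bar u)}\bar z-J_{A_{\bar\lambda}(\bar u)}\bar z\|}{1-\theta}. \tag{3.1}$$

*In particular,* $z(\bar\lambda)=\bar z$, $u(\bar\lambda)=\bar u$, *and both* $z(\lambda)$ *and* $u(\lambda)$ *are continuous* (*respectively, Lipschitz continuous*) *at* $\bar\lambda$.

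*Proof.* For $\lambda\in M$, let $w(\lambda)=(z(\lambda),u(\lambda))$ be the unique fixed point of $\Phi_\lambda$. Since $P$ is the identity on $U$, a pair $(z,u)$ with $u\in U$ solves (2.3) if and only if it equals $w(\lambda)$. In particular, $\bar w=(\bar z,\bar u)$ is fixed by $\Phi_{\bar\lambda}$. Therefore

$$\|w(\lambda)-\bar w\|_*=\|\Phi_\lambda w(\lambda)-\Phi_{\bar\lambda}\bar w\|_*
\le\theta\|w(\lambda)-\bar w\|_*+\|\Phi_\lambda\bar w-\Phi_{\bar\lambda}\bar w\|_* .$$

The last term is, by definition, the numerator in (3.1). This proves (3.1), and so $w(\lambda)\to\bar w$ as $\lambda\to\bar\lambda$.

For $\lambda$ near $\bar\lambda$, then, $z(\lambda)$ is interior to $X$. Also $u(\lambda)\in U$: in case (a) because $u(\lambda)=J_{A_\lambda(u(\lambda))}z(\lambda)$, and in case (b) because $u(\lambda)\to\bar u$. Thus $w(\lambda)$ solves (2.3) and is the only solution with $u\in U$. In case (a), every solution with $z\in X$ has $u\in U$, and hence equals $w(\lambda)$. ∎

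*Remark* 3.1. Theorem 3.1 of [5] is contained in case (a) with $U=X$. Its printed statement does not repeat the following conditions, which are used in the lemmas from which it is deduced.

(i) Assumption 2.2 is Assumption 2.1 of [5] together with conditions (3.3) and (3.4) there. Indeed, squaring $k<1-\gamma$ shows that (2.4) is equivalent to

$$\gamma<1,\qquad \Bigl(\rho-\frac{\alpha}{\beta^2}\Bigr)^2<\frac{\alpha^2-\beta^2\gamma(2-\gamma)}{\beta^4}.$$

(ii) Lipschitz continuity of $T_\lambda$ in $\lambda$ is used in [5, (3.9)]. For the continuity assertion we need only continuity of $\lambda\mapsto T_\lambda\bar u$ at $\bar\lambda$.

(iii) The proof of [5, Lemma 3.1] applies monotonicity and Lipschitz continuity, assumed on $X$, at the points $u=J_{A_\lambda(u)}z$ with $z\in X$. This presupposes Assumption 2.3(a).

None of these conditions can simply be omitted. Take $H=M=\mathbb R$, $\bar\lambda=0$, $\rho=\alpha=\beta=1$, $U=X=[\bar z-1,\bar z+1]$, and $A_\lambda(x,u)=\{a(u)\}$, so that $J_{A_\lambda(u)}z=z-a(u)$. In each example below, $\bar u=0$ is the only solution of (2.1) for $\lambda=0$, and only the indicated condition fails.

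- For (i), let $a(u)=|u|-u$ and $T_\lambda u=u+\lambda$. There is no solution for $\lambda>0$.
- For (ii), let $a=0$ and $T_\lambda u=u-\operatorname{sgn}\lambda$. Then $z(\lambda)=\operatorname{sgn}\lambda$ is discontinuous.
- For (iii), let $a=2$, $T_\lambda u=u-2$ for $u\ne0$, and $T_\lambda0=\lambda-2$. Then $X=[1,3]$, and there is no solution for $\lambda\ne0$.

*Remark* 3.2. The resolvent term in (3.1) is necessary. For $H=\mathbb R$, $T_\lambda=I$, $A_\lambda\equiv\{-\lambda\}$, and $\rho=1/2$, we have $z(\lambda)=\lambda/2$ although $T_\lambda$ does not vary. This term is missing from [5, (3.9)], where the dependence of $u$ on $\lambda$ for fixed $z$ is not taken into account.

*Remark* 3.3. The derivation of (3.1) is unchanged if $(\bar\lambda,\bar z,\bar u)$ is replaced by $(\mu,z(\mu),u(\mu))$ for any $\mu\in N$. Consequently, if in addition $T_\lambda u$ and $J_{A_\lambda(u)}z$ are Lipschitz or Hölder continuous in $\lambda$, uniformly for $(z,u)\in X\times U$, then the solution has the same property on all of $N$.
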